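\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\im}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Multiple Line Failures in Meshed Grids:\\
What voltage statistics can and cannot locate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deka, Talukdar, Chertkov and Salapaka showed that one line change in an
arbitrary unknown grid can be located from the voltage covariances before and
after the change, and left multiple failures open. This article determines the
worst-case limit for multiple failures in their model: linearized power flow,
voltage phasors at all buses, and uncorrelated Gaussian injections whose
statistics the event does not alter. The grid is assumed to stay connected,
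with no switching of lines at the substation. For any number of failures, we
recover the connected components of the set of failed lines by linear
programming. We then prove that no further property of that set is identifiable
in all grids, even if the injection statistics and the post-event grid are
known. The single-line guarantee already fails for two lines: we give two
five-bus grids with a common $r/x$ ratio in which different pairs of lines fail
and the voltage distributions agree exactly. For $K$ failures, with $K$ known,
every estimator makes at least $K-1$ line errors in expectation on some grid.
The counterexamples use injection covariances that are proportional across
buses. Finally, we show that every combination of line openings and closings
is detectable, although the buses involved may not be identifiable.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A meshed distribution grid can lose lines without losing customers, since power
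is rerouted along the remaining paths. Such failures weaken the grid but give
no obvious signal, and they are hard to find when records of the topology and
of line impedances are incomplete. Ambient fluctuations of nodal voltages offer
a way to monitor the lines, because their covariance depends on the network and
changes with it.

Storms and protection actions often remove several lines together. This article
asks what the voltage statistics before and after such an event reveal about
it, when nothing is assumed about the cycles of the grid, the sizes of its
impedances, or the variances of its injections.

\subsection{Prior Work}
Topology learning from voltages is surveyed in \cite{tutorial}. When a model of
the pre-event grid is available, changes can be located by sparse recovery
\cite{zhu}, sequential tests \cite{chen} or voltage signatures \cite{cavraro}.
Graphical models of voltages are used for this purpose in \cite{he,liao}. These
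works treat non-adjacent buses as conditionally independent, which neglects the
dependence between buses two hops apart.

The closest work is that of Deka, Talukdar, Chertkov and Salapaka \cite{deka}.
Extending a rule for radial grids \cite{bolognani}, they recover any
triangle-free grid from signs in the inverse covariance of voltages. In such
grids, any event can be found by learning the topology twice. For grids with
arbitrary cycles, they locate a \emph{single} added or removed line from the
diagonal of the inverse covariance \cite[Theorem 5]{deka}, and they list
multiple failures as future work.

Two other approaches apply to arbitrary cycles under extra conditions on the
injections. Rayas et al.\ \cite{rayas} recover the difference of two real
Laplacians by matrix square roots when the injection covariances are known.
Second-order source separation \cite{eriksson} recovers the rows of the
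admittance matrix, up to order and scale, when the $2\times2$ covariances of
active and reactive injections have pairwise distinct eigenvalue ratios. This
condition is generic, but it fails in the natural case where loads differ only
in size. Like the results of \cite{deka}, our guarantees hold for all parameter
values.

\subsection{Contribution}
We work in the model of \cite{deka}, under Assumptions 1 and 2 below. Call the
connected components of the graph of failed lines its \emph{clusters}.
\begin{itemize}
\item The clusters can be computed in polynomial time, in every grid and for
any number of failures (Theorem \ref{thm:clusters}). In particular, any number
of failures are located exactly if no two share a bus.
\item This is the exact worst-case limit. For every set of failed lines, there
is a grid in which it cannot be distinguished from the failure, in a second
grid, of lines joining \emph{all} pairs of buses within each cluster
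(Theorem \ref{thm:completion}). Hence a property of the failed lines is
identifiable if and only if it depends only on the clusters.
\item Knowing the number $K$ of failures does not restore localization. The
single-line theorem of \cite{deka} cannot be extended to $K=2$, even with a
common $r/x$ ratio. For each $K$, every estimator makes at least $K-1$ line
errors in expectation on some grid, while reporting no line makes $K$ errors
(Theorem \ref{thm:two}).
\item Every event that opens or closes lines changes the voltage distribution
(Theorem \ref{thm:detect}). If it does both, even the buses involved may be
unidentifiable (Corollary \ref{cor:mixed}).
\end{itemize}
The positive results rest on one observation: the matrix tested in \cite{deka}
is a non-negative combination of triangle inequalities. The negative results
are exact constructions and hold for any number of samples. Their injection
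covariances are proportional across buses, and thus not generic.

Section \ref{sec:model} sets up the model, and Section \ref{sec:inverse}
derives the properties of the inverse covariance that we need. Section
\ref{sec:locate} gives the algorithm and Section \ref{sec:limits} its limits.
Section \ref{sec:mixed} treats general reconfigurations, and Section
\ref{sec:noise} treats noise and finite samples. Section \ref{sec:conclusion}
concludes. The two constructions are verified in the Appendix.

\section{Power Grid, Power Flow and Line Events}
\label{sec:model}
A grid is a connected simple graph on the buses $\mathcal V=\{0,1,\dots,N\}$,
where $0$ is the reference bus. Line $(ij)$ has admittance
$y_{ij}=g_{ij}-\im\beta_{ij}\neq0$ with $g_{ij},\beta_{ij}\ge0$. Its $r/x$
ratio is $g_{ij}/\beta_{ij}$. Let $H_g$ and $H_\beta$ be the Laplacians with
weights $g$ and $\beta$, with the row and column of bus $0$ deleted.

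\textbf{Linear Coupled Power Flow (LC-PF) model:} The fluctuations of
injections $p,q$, voltage magnitudes $v$ and phases $\theta$ at the
non-reference buses satisfy
\begin{align}
p=H_gv+H_\beta\theta,\qquad q=H_\beta v-H_g\theta. \label{eq:pf}
\end{align}
Equivalently, $p-\im q=Yu$, where $u=v+\im\theta$ and $Y=H_g-\im H_\beta$.
Connectivity makes $H_g+H_\beta$ positive definite, so $Y$ is invertible.

\textbf{Assumption 1:} The pairs $(p_k,q_k)$, $1\le k\le N$, are independent
zero-mean Gaussian vectors with positive definite covariances $\Sigma_k$.

An \emph{event} changes the set of lines from $\mathcal E_0$ to $\mathcal E_1$.
Lines in $\mathcal E_0\setminus\mathcal E_1$ are \emph{opened}, lines in
$\mathcal E_1\setminus\mathcal E_0$ are \emph{closed}, and both kinds are
called \emph{switched}.

\textbf{Assumption 2:} The grid is connected before and after the event. The
matrices $\Sigma_k$ and the admittances of unswitched lines do not change. No
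switched line ends at bus $0$.

An \emph{instance} consists of the two line sets, their admittances, and the
matrices $\Sigma_k$. Let $J_0$ and $J_1$ be the inverse covariances of
$(v,\theta)$ before and after the event. The observer receives independent
voltage samples from the two periods. Two instances on the same buses are
\emph{equivalent} if they have the same pair $(J_0,J_1)$. Their samples then
have the same distribution.

An \emph{outage} is an event in which no line is closed. Its set of failed
lines is $\mathcal F=\mathcal E_0\setminus\mathcal E_1$, and its
\emph{clusters} are the vertex sets of the connected components of
$(\{1,\dots,N\},\mathcal F)$, including single buses. A function
$\Phi(\mathcal F)$ is \emph{identifiable} if it takes the same value on any two
equivalent outage instances. By exchanging the two periods, all results on
outages also apply to events that only close lines.

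\section{Inverse Covariance of Voltages and Triangle Inequalities}
\label{sec:inverse}
Put $d_k=\tr\Sigma_k^{-1}>0$ and $D=\mathrm{diag}(d_1,\dots,d_N)$. For an
inverse covariance $J$ with diagonal blocks $J_{vv}$ and $J_{\theta\theta}$,
put $T=J_{vv}+J_{\theta\theta}$. The first part of the next lemma is from
\cite{deka}. The other two parts will be used to check equivalence.

\begin{lemma}\label{lem:basic}
Under Assumption 1, the following hold.
\begin{enumerate}
\item $T=H_gDH_g+H_\beta DH_\beta$.
\item Suppose $Y=y_*L$ for a scalar $y_*$ and a real matrix $L$, and
$\Sigma_k=\Sigma_*/d_k$ for all $k$. Then $J$ is determined by $y_*$,
$\Sigma_*$ and $LDL$.
\item Suppose $\Sigma_k=(2/d_k)I_2$ for all $k$. Then $J$ is determined by the
Hermitian form $\sum_kd_k|(Yu)_k|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The quadratic form of $J$ is $\sum_k(p_k,q_k)\Sigma_k^{-1}(p_k,q_k)^T$, with
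$p,q$ given by (\ref{eq:pf}). Evaluate it at $(v,\theta)=(x,0)$ and at $(0,x)$,
and add. The cross terms cancel, which gives part 1. In part 2, write
$y_*=g_*-\im\beta_*$ and
$H_*=\left[\begin{smallmatrix}g_*&\beta_*\\ \beta_*&-g_*\end{smallmatrix}\right]$.
Then $J=(H_*\Sigma_*^{-1}H_*)\otimes(LDL)$. In part 3, the quadratic form of
$J$ equals $\frac12\sum_kd_k|(Yu)_k|^2$.
\end{proof}

Let $\rho$ be a symmetric real function on $\mathcal V\times\mathcal V$ with
$\rho_{ii}=0$. Define
\begin{align*}
(i|j)_k=\tfrac12(\rho_{ki}+\rho_{kj}-\rho_{ij}),
\end{align*}
and let $X^\rho$ be the $N\times N$ matrix with entries $(i|j)_0$. We call
$\rho$ a \emph{semimetric} if $(i|j)_k\ge0$ for all $i,j,k\in\mathcal V$. These
are the triangle inequalities, and they include $(i|i)_k=\rho_{ki}\ge0$. The
map $\rho\mapsto X^\rho$ is the classical covariance map of \cite{deza}. We
write $\langle A,B\rangle=\sum_{i,j}A(i,j)B(i,j)$, and $\mathcal N_k$ for the
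set of neighbors of bus $k$, which may contain bus $0$.

\begin{lemma}\label{lem:triangle}
For every symmetric $\rho$ with zero diagonal,
\begin{align}
\langle T,X^\rho\rangle=\sum_{k=1}^N\ \sum_{i,j\in\mathcal N_k}
c_{kij}\,(i|j)_k, \label{eq:triangle}
\end{align}
where $c_{kij}=d_k(g_{ki}g_{kj}+\beta_{ki}\beta_{kj})\ge0$.
\end{lemma}
\begin{proof}
Let $e_1,\dots,e_N$ be the standard basis and let $e_0=0$. Column $k$ of $H_g$
is $\sum_{i\in\mathcal N_k}g_{ki}(e_k-e_i)$, and likewise for $H_\beta$. By
Lemma \ref{lem:basic},
\begin{align*}
T=\sum_{k=1}^N\sum_{i,j\in\mathcal N_k}c_{kij}(e_k-e_i)(e_k-e_j)^T.
\end{align*}
We have $e_i^TX^\rho e_j=(i|j)_0$ also when $i$ or $j$ is $0$. Expanding gives
$(e_k-e_i)^TX^\rho(e_k-e_j)=(i|j)_k$.
\end{proof}

Our tests use only the observable matrix $Q=T_0-T_1$. For a switched line, put
\begin{align*}
\gamma_{ij}=(d_i+d_j)|y_{ij}|^2=c_{ijj}+c_{jii}>0.
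\end{align*}
Let $\gamma$ be the smallest of these numbers, with $\gamma=\infty$ if no line
is switched.

\section{Locating Multiple Line Failures}
\label{sec:locate}
The next theorem shows that $Q$ vanishes on exactly those semimetrics that
collapse every cluster to a point.

\begin{theorem}\label{thm:clusters}
Consider any outage under Assumptions 1 and 2. Every semimetric $\rho$
satisfies
\begin{align}
\langle Q,X^\rho\rangle\ge\sum_{(ij)\in\mathcal F}\gamma_{ij}\rho_{ij},
\label{eq:lower}
\end{align}
and $\langle Q,X^\rho\rangle=0$ if $\rho$ vanishes on $\mathcal F$.
Consequently, for distinct non-reference buses $a$ and $b$, the linear program
\begin{align}
\min\{\langle Q,X^\rho\rangle:\ \rho\text{ a semimetric},\ \rho_{ab}=1\}
\label{eq:lp}
\end{align}
has value at least $\gamma$ if $a$ and $b$ are in the same cluster, and value
$0$ otherwise.
\end{theorem}
\begin{proof}
Subtract (\ref{eq:triangle}) after the event from (\ref{eq:triangle}) before
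it. The terms that remain are those in which $(ki)$ or $(kj)$ has failed. All
are non-negative, and those with $i=j$ add up to the right side of
(\ref{eq:lower}). The triangle inequality gives
$(i|j)_k\le\min(\rho_{ki},\rho_{kj})$. Hence every remaining term is zero if
$\rho$ vanishes on $\mathcal F$.

If $a$ and $b$ are in the same cluster, a path of failed lines joins them. Its
$\rho$-length is at least $\rho_{ab}=1$, so (\ref{eq:lower}) bounds the value
below by $\gamma$. Otherwise, let $S$ be the cluster of $a$. Take the cut
semimetric, with $\rho_{ij}=1$ if exactly one of $i,j$ is in $S$ and
$\rho_{ij}=0$ otherwise. It is feasible and vanishes on $\mathcal F$.
\end{proof}

For the cut semimetric of a set $S$ with $0\notin S$, we have
$X^\rho=\one_S\one_S^T$. The choice $S=\{i\}$ gives the diagonal test of
\cite{deka}: $Q(i,i)\ge\gamma$ if a failed line ends at $i$, and $Q(i,i)=0$
otherwise. Larger cuts show how these buses are grouped. Relaxing cuts to
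semimetrics is a standard device in approximation algorithms \cite{llr}, and
here the relaxation loses nothing.

Algorithm 1 first applies the diagonal test and then solves (\ref{eq:lp}) on
the buses that pass it. With exact data, it is run with $\hat Q=Q$ and
$\eta=\tau=0$. Theorem \ref{thm:noise} proves its correctness for both exact
and inexact data.

\begin{algorithm}
\caption{Failure Localization: Semimetric Test}
\textbf{Input:} Estimate $\hat Q$ of $Q$, error bound $\eta\ge0$, threshold
$\tau\ge0$\\
\textbf{Output:} Clusters with more than one bus
\begin{algorithmic}[1]
\State $Q^+\gets\hat Q+\eta\one\one^T$
\State $\mathcal U\gets\{i:Q^+(i,i)>\tau\}$
\ForAll{distinct $a,b\in\mathcal U$}
\State Minimize $\sum_{i,j\in\mathcal U}Q^+(i,j)\,(i|j)_0$ over semimetrics on
$\mathcal U\cup\{0\}$ with $\rho_{ab}=1$.
\State Group $a$ with $b$ if the minimum exceeds $\tau$.
\EndFor
\end{algorithmic}
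\end{algorithm}

\textbf{Computational Complexity:} With $K$ failed lines we have
$|\mathcal U|\le2K$. The algorithm reads $N$ diagonal entries and solves
$O(K^2)$ linear programs, each with $O(K^2)$ variables and $O(K^3)$
constraints. It does not need to know $K$.

A cluster of two buses is a single failed line. The next section shows that the
lines inside larger clusters cannot be recovered in general.

\section{Limits of Failure Localization}
\label{sec:limits}
For a set $\mathcal F$ of pairs of non-reference buses, let
$\overline{\mathcal F}$ be the set of all pairs that lie in a common cluster of
$\mathcal F$.

\begin{theorem}\label{thm:completion}
For every $\mathcal F$, there are two equivalent outage instances whose sets of
failed lines are $\mathcal F$ and $\overline{\mathcal F}$. Both have
$\Sigma_k=I_2$ at every bus, and they have the same radial post-event grid with
the same admittances. All their $r/x$ ratios can be placed in any prescribed
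open interval of $(0,\infty)$.
\end{theorem}

The proof is in Appendix \ref{app:completion}. Together with Theorem
\ref{thm:clusters}, it characterizes what can be identified.

\begin{corollary}\label{cor:exact}
Under Assumptions 1 and 2, a function of the set of failed lines is
identifiable if and only if it depends only on the clusters. Among outages, a
set $\mathcal F$ is determined by $(J_0,J_1)$ in every grid if and only if no
two of its lines share a bus.
\end{corollary}
\begin{proof}
The clusters are identifiable by Theorem \ref{thm:clusters}. If $\Phi$ is
identifiable, then $\Phi(\mathcal F)=\Phi(\overline{\mathcal F})$ by Theorem
\ref{thm:completion}, and $\overline{\mathcal F}$ depends only on the clusters.

If every cluster has at most two buses, the clusters determine $\mathcal F$.
Suppose some cluster is larger. If $\mathcal F\ne\overline{\mathcal F}$, apply
Theorem \ref{thm:completion} to $\mathcal F$. Otherwise apply it to a spanning
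forest of $\mathcal F$, which is a proper subset with the same clusters.
\end{proof}

\textbf{Example:} Tie each of buses $1,2,3$ to the reference by a line of
admittance $12$. In the first grid, lines $(12),(23)$ have admittance $1$ and
fail. In the second, lines $(12),(23),(13)$ have admittances
$-3\im,-3\im,-\im$ and fail. The two pre-event matrices $Y$ share the
eigenvectors $(1,1,1)$, $(1,0,-1)$ and $(1,-2,1)$. Their eigenvalues are
$12,\,13,\,15$ and $12,\,12-5\im,\,12-9\im$. The moduli agree, so the instances
are equivalent when all $\Sigma_k=I_2$, by Lemma \ref{lem:basic}.

\emph{Remark:} These pre-event grids differ in topology but have the same
injection and voltage covariances. Thus Lemma 2 of \cite{deka}, which expresses
$H_g$ and $H_\beta$ through those two covariances, does not hold as stated. Its
proof takes a positive definite square root, whereas the matrix of the system
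(\ref{eq:pf}) has trace zero and is indefinite. The algorithms of \cite{deka}
do not use that lemma, and the argument is valid for real Laplacians
\cite{rayas}.

Theorem \ref{thm:completion} compares outages of different sizes, and the added
lines may be weak. One might therefore hope to locate the failures when their
number is known, or when they are known to form a tree. The next result rules
this out.

\begin{theorem}\label{thm:two}
The following hold under Assumptions 1 and 2.
\begin{enumerate}
\item There are equivalent outage instances with $N=4$ whose sets of failed
lines are $\{(12),(23)\}$ and $\{(12),(13)\}$. All lines have the same $r/x$
ratio, and all $\Sigma_k$ are multiples of the same positive definite matrix.
The ratio and the matrix can be chosen arbitrarily.
\item For every $K\ge2$, there are equivalent outage instances with $N=K+2$
whose sets of failed lines are stars with $K$ lines each and only one line in
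common. All $\Sigma_k$ are multiples of $I_2$, and all lines have positive
resistance and reactance.
\item For any number of samples, every estimator $\hat{\mathcal F}$ satisfies
$\mathbb E|\hat{\mathcal F}\triangle\mathcal F|\ge K-1$ on one of the two
instances in part 2.
\end{enumerate}
\end{theorem}

The instances of part 1 are listed in Table \ref{tab:grids}, and the proof is
in Appendix \ref{app:two}. Within each of these two grids, the admittances lie
within a factor $100$ of one another, and so do the injection variances. Both
grids contain triangles before the event. By the sign rule of \cite{deka}, no
such pair exists among triangle-free grids.

\begin{table}[t]
\centering
\caption{Two equivalent double failures. Line $(ij)$ has admittance
$y_*w_{ij}$, and $\Sigma_k=\Sigma_*/d_k$. Lines marked $\dagger$ fail. Here
$a=5805/362$, $a'=11189/181$ and $h=11189/1275$.}
\label{tab:grids}
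\renewcommand{\arraystretch}{1.15}
\begin{tabular}{c|cc}
\hline
 & First grid & Second grid\\ \hline
$w_{01}$ & $15/32$ & $2$\\
$w_{02}$ & $9/2$ & $h$\\
$w_{03}$ & $3/2$ & no line\\
$w_{14}$ & $3$ & $12$\\
$w_{34}$ & $6$ & $6$\\
$w_{12}$ & $a\ \dagger$ & $a'\ \dagger$\\
$w_{13}$ & $1/2$ & $1\ \dagger$\\
$w_{23}$ & $27/4\ \dagger$ & no line\\ \hline
$d_1$ & $192$ & $405/32$\\
$d_2$ & $25/12$ & $675/(16h^2)$\\
$d_3$ & $15/4$ & $405/8$\\
$d_4$ & $99/2$ & $55/8$\\ \hline
\end{tabular}
\end{table}

\section{Detection of General Reconfigurations}
\label{sec:mixed}
When some lines open and others close, their effects on the diagonal of $Q$ can
cancel. For example, tie four identical buses to the reference, and give all
lines the same admittance. Opening $(12),(34)$ and closing $(13),(24)$ leaves
the diagonal of $T$ unchanged. The next theorem shows that the whole matrix
never cancels. Its proof applies Lemma \ref{lem:triangle} to a function that is
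not a semimetric.

\begin{theorem}\label{thm:detect}
Consider any event under Assumptions 1 and 2 that switches at least one line.
Then some opened line has $Q(i,j)\le-\gamma_{ij}$, or some closed line has
$Q(i,j)\ge\gamma_{ij}$. In particular, $J_0\ne J_1$.
\end{theorem}
\begin{proof}
Let $\rho_{ij}$ be $1$ on opened lines, $-1$ on closed lines, and $0$ on all
other pairs. Since $\rho_{i0}=0$, we have $X^\rho(i,j)=-\rho_{ij}/2$.

Subtract (\ref{eq:triangle}) after the event from (\ref{eq:triangle}) before
it. Terms in which neither $(ki)$ nor $(kj)$ is switched cancel. In every other
pre-event term, $\rho_{ki}+\rho_{kj}\ge1\ge\rho_{ij}$, so $(i|j)_k\ge0$. In
every other post-event term, $\rho_{ki}+\rho_{kj}\le-1\le\rho_{ij}$, so
$(i|j)_k\le0$. Thus all contributions to the difference are non-negative.
Keeping those with $i=j$ gives
\begin{align*}
-\sum_{(ij)\text{ switched}}\rho_{ij}Q(i,j)=\langle Q,X^\rho\rangle
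\ge\sum_{(ij)\text{ switched}}\gamma_{ij}.
\end{align*}
Hence $-\rho_{ij}Q(i,j)\ge\gamma_{ij}$ for some switched line.
\end{proof}

This theorem cannot be strengthened to identify the buses involved, and it
cannot be extended to changes of admittance.

\begin{corollary}\label{cor:mixed}
There are equivalent instances satisfying Assumptions 1 and 2 whose switched
lines have different sets of end buses. If an event may also alter the
admittances of unswitched lines, then it can close a line and still have
$J_0=J_1$.
\end{corollary}
\begin{proof}
Take the two pre-event grids of Appendix \ref{app:completion} for $N=4$ and
$\mathcal F=\{(12),(23)\}$. They have the same voltage distribution. In both,
all lines to bus $0$ have equal admittances, and bus $4$ has no other line.

From each grid, form a post-event grid by exchanging the labels $3$ and $4$.
The resulting instances are equivalent. The first opens $(23)$ and closes
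$(24)$. The second opens $(13),(23)$ and closes $(14),(24)$. Only the second
involves bus $1$.

For the last claim, take the event that turns the first pre-event grid into the
second.
\end{proof}

\section{Effect of Noise and Finite Samples}
\label{sec:noise}
Both tests tolerate entrywise errors in $Q$. The tolerance depends on $\gamma$
and, for localization, on the size of the largest cluster. It has no other
dependence on the grid or on the number of switched lines.

\begin{theorem}\label{thm:noise}
Let Assumptions 1 and 2 hold, and let $|\hat Q(i,j)-Q(i,j)|\le\eta$ for all
$i,j$.
\begin{enumerate}
\item Consider an outage whose clusters have at most $s$ buses. If
$2\eta s^2\le\tau<\gamma$, then Algorithm 1 returns exactly the clusters with
more than one bus.
\item Consider any event. If $\eta<\gamma/2$, then
$\max_{i,j}|\hat Q(i,j)|>\eta$ if and only if some line is switched.
\end{enumerate}
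\end{theorem}
\begin{proof}
The entries of $Q^+-Q$ lie in $[0,2\eta]$. By the diagonal test, $\mathcal U$
is therefore the set of ends of failed lines. Extend a semimetric on
$\mathcal U\cup\{0\}$ to $\mathcal V$ by identifying all other buses with bus
$0$. Then $X^\rho$ is non-negative and supported on
$\mathcal U\times\mathcal U$. The objective in Algorithm 1 thus equals
$\langle Q^+,X^\rho\rangle\ge\langle Q,X^\rho\rangle$.

If $a$ and $b$ share a cluster, this is at least $\gamma>\tau$ by Theorem
\ref{thm:clusters}. Otherwise, the cut semimetric of the cluster $S$ of $a$
gives the value $\one_S^T(Q^+-Q)\one_S\le2\eta s^2\le\tau$. This proves part 1.
Part 2 follows from Theorem \ref{thm:detect}, since $Q=0$ when no line is
switched.
\end{proof}

\textbf{Sources of Error:} For additive measurement noise,
\cite[Lemma 3]{deka} bounds the entrywise error in each $J_t$. Four times the
larger of the two bounds is a valid $\eta$.

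For $n\ge2N$ noiseless samples per period, let $W_t$ be the sum of their outer
products. Put $\nu=n-2N+1$, $\hat J_t=\nu W_t^{-1}$ and
$M=\max_{t,i}T_t(i,i)$. For fixed $x\ne0$, the variable
$\nu\,x^TJ_tx/x^T\hat J_tx$ is $\chi^2_\nu$ \cite[Sec.~3.2]{muirhead}. For
$\epsilon\le1/2$, the relative error of $x^T\hat J_tx$ therefore exceeds
$2\epsilon$ with probability at most $2e^{-\nu\epsilon^2/8}$. Apply this to the
$N^2$ vectors $e_i$ and $e_i\pm e_j$, in each diagonal block and each period.
By polarization, all entries of $\hat Q-Q$ are then at most $4\epsilon M$ in
absolute value. So, for $0<\eta\le2M$,
\begin{align*}
n\ge2N+128(M/\eta)^2\log(8N^2/\delta)
\end{align*}
samples give error at most $\eta$ with probability at least $1-\delta$.

In the other direction, the difficulty of locating two adjacent failures
persists when the injection covariances are only nearly proportional.

\begin{lemma}\label{lem:near}
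Let $0<\zeta<1$. In each instance of Table \ref{tab:grids}, replace every
$\Sigma_k$ by any matrix between $(1-\zeta)\Sigma_k$ and $(1+\zeta)\Sigma_k$ in
the semidefinite order. An estimator that returns the failed lines with
probability at least $3/4$ on both instances needs
$n\ge(1-\zeta^2)/(64\zeta^2)$ samples per period.
\end{lemma}
\begin{proof}
In each period, the eight generalized eigenvalues $\lambda$ of the two voltage
covariances lie between $(1-\zeta)/(1+\zeta)$ and its reciprocal. Each
satisfies
\begin{align*}
\lambda-1-\log\lambda\le\lambda+\lambda^{-1}-2\le4\zeta^2/(1-\zeta^2).
\end{align*}
The Kullback--Leibler divergence of one sample is
$\frac12\sum(\lambda-1-\log\lambda)$. That of all $2n$ samples is thus at most
$32n\zeta^2/(1-\zeta^2)$. The estimator forces a total variation distance of at
least $1/2$. By Pinsker's inequality, the divergence is then at least $1/2$.
\end{proof}

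\section{Conclusion}
\label{sec:conclusion}
Under Assumptions 1 and 2, voltage statistics before and after an outage always
reveal the connected components of the failed lines, and no finer property of
those lines is identifiable in all grids. Exact localization therefore extends
from one line to any number of lines with disjoint ends, but not to two
adjacent lines. Detection extends to all switching events. Locating adjacent
failures in the worst case requires something more, such as the absence of
triangles or measurements on lines.

Our proof of Theorem \ref{thm:completion} needs $r/x$ ratios that differ,
however slightly. With exactly one ratio, Theorem \ref{thm:two} still rules out
exact localization, but we do not know whether the clusters are then the only
identifiable property. The case of unobserved buses also remains open.

\appendices
\section{Proof of Theorem \ref{thm:completion}}
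\label{app:completion}
Let $L$ be the full Laplacian of the graph $(\{1,\dots,N\},\mathcal F)$ with
unit weights, so that $L\succeq0$ and $L\one=0$. Fix $0<\epsilon<1$ and put
$f(x)=\sqrt{(1+x)^2-\epsilon^2x^2}$ for $x\ge0$. Define the admittance matrices
of the two instances by
\begin{align*}
Y_0&=I+L, & Y_1&=I,\\
Y_0'&=f(L)-\im\epsilon L, & Y_1'&=I.
\end{align*}
The common post-event grid is a star of unit lines centered at bus $0$. The
first instance is the failure of $\mathcal F$. Since $f(L)$ and $L$ are real,
symmetric and commute,
\begin{align*}
(Y_0')^*Y_0'=f(L)^2+\epsilon^2L^2=(I+L)^2=Y_0^*Y_0.
\end{align*}
With all $\Sigma_k=I_2$, Lemma \ref{lem:basic} gives equivalence.

It remains to show that $Y_0'$ describes the star together with the lines
$\overline{\mathcal F}$. We use a resolvent representation, as in the theory of
functions that preserve Stieltjes matrices \cite{micchelli}. Put
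$\omega=1+\epsilon\cos\phi>0$. For $A>|B|$, we have
$\frac1\pi\int_0^\pi(A+B\cos\phi)^{-1}d\phi=(A^2-B^2)^{-1/2}$. Taking $A=1+x$
and $B=\epsilon x$ gives
\begin{align*}
f(x)=\frac1\pi\int_0^\pi
\frac{1+2x+(1-\epsilon^2)x^2}{1+\omega x}\,d\phi.
\end{align*}
Divide the numerator by $1+\omega x$. The quotient is linear in $x$ with slope
$(1-\epsilon^2)/\omega>0$. The remainder is the value of the numerator at
$x=-1/\omega$, which is $-\epsilon^2\sin^2\phi/\omega^2$. Hence, for constants
$c_0$ and $c_1>0$,
\begin{align*}
f(L)=c_0I+c_1L-\frac{\epsilon^2}{\pi}\int_0^\pi
\frac{\sin^2\phi}{\omega^2}(I+\omega L)^{-1}d\phi.
\end{align*}

Write $I+\omega L=(1+\omega N)I-\omega(NI-L)$. The matrix $NI-L$ is
non-negative with row sums $N$, so the Neumann series for $(I+\omega L)^{-1}$
converges. It shows that entry $(i,j)$ of this inverse is positive when $i$ and
$j$ share a cluster, and zero otherwise. The off-diagonal entries of $f(L)$ are
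therefore negative on $\overline{\mathcal F}$ and zero elsewhere.

Thus the lines of $Y_0'$ between non-reference buses are exactly
$\overline{\mathcal F}$. They have $g_{ij}=-f(L)(i,j)>0$, with
$\beta_{ij}=\epsilon$ on $\mathcal F$ and $\beta_{ij}=0$ otherwise. Also
$Y_0'\one=f(0)\one=\one$, so every bus has a unit line to bus $0$. The second
instance is therefore the failure of $\overline{\mathcal F}$.

As $\epsilon\to0$, we have $f(L)\to I+L$, so $g_{ij}\to1$ on $\mathcal F$ and
the arguments of all admittances tend to $0$. Multiply all admittances in both
instances by one scalar $y_*$ whose $r/x$ ratio lies in the prescribed
interval. This preserves equivalence, and for small $\epsilon$ it places all
ratios in that interval. \hfill$\square$

\section{Proof of Theorem \ref{thm:two}}
\label{app:two}
\textbf{Part 1.} Choose $y_*$ with the desired $r/x$ ratio, and scale the
desired matrix $\Sigma_*$ so that $\tr\Sigma_*^{-1}=1$. Let $L_t,D$ and
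$L_t',D'$ be the reduced Laplacians of the weights $w_{ij}$ and the diagonal
matrices of the two instances in Table \ref{tab:grids}. Both post-event grids
are connected. By Lemma \ref{lem:basic}, it suffices to show
\begin{align}
L_tDL_t=L_t'D'L_t',\qquad t=0,1. \label{eq:equal}
\end{align}
Let $R$ be the invertible matrix with columns $\one,e_2,e_3,e_4$. Then
$A_t=L_tR$ and $A_t'=L_t'R$ are obtained by replacing the first column of the
Laplacian with the weights of the lines to bus $0$:
\begin{align*}
A_0&=\begin{bmatrix}
15/32&-a&-1/2&-3\\
9/2&a+45/4&-27/4&0\\
3/2&-27/4&59/4&-6\\
0&0&-6&9\end{bmatrix},\\
A_0'&=\begin{bmatrix}
2&-a'&-1&-12\\
h&h+a'&0&0\\
0&0&7&-6\\
0&0&-6&18\end{bmatrix},\\
A_1&=\begin{bmatrix}
15/32&0&-1/2&-3\\
9/2&9/2&0&0\\
3/2&0&8&-6\\
0&0&-6&9\end{bmatrix},\\
A_1'&=\begin{bmatrix}
2&0&0&-12\\
h&h&0&0\\
0&0&6&-6\\
0&0&-6&18\end{bmatrix}.
\end{align*}
Equation (\ref{eq:equal}) is equivalent to $A_t^TDA_t=(A_t')^TD'A_t'$. Direct
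multiplication gives, on both sides, the entries in Table \ref{tab:gram}. The
relations $a'=1+512a/135$, $(h+a')/h=1456/181$ and $d_2'h^2=675/16$ shorten the
calculation. The four entries that involve $a$ read
\begin{align*}
(2,4):\quad&576a+\tfrac{1215}{8}=\tfrac{1215}{8}a',\\
(2,3):\quad&\tfrac{1311}{16}a-\tfrac{8505}{16}=\tfrac{405}{32}a',\\
(1,2):\quad&-\tfrac{645}{8}a+\tfrac{135}{2}
=-\tfrac{405}{16}a'+\tfrac{675}{16}\cdot\tfrac{1456}{181},\\
(2,2):\quad&192a^2+\tfrac{25}{12}\left(a+\tfrac{45}{4}\right)^2
+\tfrac{10935}{64}\\
&\qquad=\tfrac{405}{32}(a')^2+\tfrac{675}{16}\left(\tfrac{1456}{181}\right)^2.
\end{align*}

\begin{table}[t]
\centering
\caption{Common entries of $A_t^TDA_t$ and $(A_t')^TD'A_t'$.}
\label{tab:gram}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{c|cc}
\hline
Entry & Before ($t=0$) & After ($t=1$)\\ \hline
$(1,1)$ & $1485/16$ & $1485/16$\\
$(1,2)$ & $-3548745/2896$ & $675/16$\\
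$(1,3)$ & $-405/16$ & $0$\\
$(1,4)$ & $-1215/4$ & $-1215/4$\\
$(2,2)$ & $53565370605/(32\cdot181^2)$ & $675/16$\\
$(2,3)$ & $405a'/32$ & $0$\\
$(2,4)$ & $1215a'/8$ & $0$\\
$(3,3)$ & $87705/32$ & $2070$\\
$(3,4)$ & $-21735/8$ & $-2565$\\
$(4,4)$ & $11745/2$ & $11745/2$\\ \hline
\end{tabular}
\end{table}

\textbf{Part 2.} Start from part 1 with $y_*=1$ and $\Sigma_*=2I_2$, and put
$m=K-1$. In both instances, replace bus $3$ by $m$ copies $3_1,\dots,3_m$, each
with injection covariance $\Sigma_3/m$. Replace each line at bus $3$, of
admittance $w$, by $m$ lines of admittance $w/m$, one to each copy. The copies
of a failed line fail. In the first instance only, also join every two copies
by a line that does not fail and has admittance $\kappa/m^2$, where
\begin{align*}
\kappa=\big(13-5\sqrt{1007}\,\im\big)/8.
\end{align*}
The two sets of failed lines are
\begin{align*}
\mathcal F&=\{(12)\}\cup\{(2\,3_j):1\le j\le m\},\\
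\mathcal F'&=\{(12)\}\cup\{(1\,3_j):1\le j\le m\}.
\end{align*}
They are stars with $K$ lines each, and they share only $(12)$.

Write the voltage at $3_j$ as $u_3+\xi_j$ with $\sum_j\xi_j=0$, and put
$u=(u_1,u_2,u_3,u_4)^T$. Consider the first instance in period $t$. The value
of $p-\im q$ at bus $k\in\{1,2,4\}$ is still $(L_tu)_k$. At $3_j$ it is
\begin{align*}
\tfrac1m\big[(L_tu)_3+(L_t(3,3)+\kappa)\xi_j\big].
\end{align*}
Each copy has weight $md_3$. The Hermitian form of Lemma \ref{lem:basic} is
therefore
\begin{align*}
u^*L_tDL_tu+\frac{d_3}{m}\,|L_t(3,3)+\kappa|^2\sum_j|\xi_j|^2.
\end{align*}
The same formula holds in the second instance, with primed quantities and with
$0$ in place of $\kappa$. The first terms agree by (\ref{eq:equal}). The second
terms agree because
\begin{align*}
t=0:&\quad\tfrac{15}{4}\left|\tfrac{59}{4}+\kappa\right|^2
=\tfrac{15}{4}\cdot\tfrac{1323}{2}=\tfrac{405}{8}\cdot7^2,\\
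t=1:&\quad\tfrac{15}{4}\,|8+\kappa|^2
=\tfrac{15}{4}\cdot486=\tfrac{405}{8}\cdot6^2.
\end{align*}
So the instances are equivalent. All admittances have argument in
$(-\pi/2,0]$. Multiplying them by $e^{-\im\phi}$ for a small $\phi>0$ preserves
equivalence and makes every resistance and reactance positive.

\textbf{Part 3.} The estimate $\hat{\mathcal F}$ has the same distribution in
both instances, and
\begin{align*}
|\hat{\mathcal F}\triangle\mathcal F|+|\hat{\mathcal F}\triangle\mathcal F'|
\ge|\mathcal F\triangle\mathcal F'|=2(K-1).
\end{align*}
Taking expectations proves the claim. \hfill$\square$
\end{document}
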